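\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FDP}{\textup{FDP}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\CCC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A universal procedure for tuning the false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A researcher who picks a rejection set and its level after seeing the data
  would like to keep the classical guarantee:
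  over many studies, the average false discovery proportion
  does not exceed the average reported level.
  The post hoc levels of the closed eBH procedure lack this property,
  and the known remedy depends on a reference level fixed in advance.
  We construct a polynomial-time procedure without parameters
  that has the guarantee under arbitrary dependence between the $K$ e-values of each study
  and is asymptotically optimal on every data sequence.
  Its average level exceeds by at most $o(1)$
  that of any symmetric method satisfying the guarantee
  with an exponentially small probability of error,
  even a method that sees all $N$ studies before reporting.
  For a natural subclass of such competitors we find the minimax excess in the total level:
  it is of order $\sqrt{N\log K}$, up to a factor of $\log^{3/2}N$.
  Asymptotic optimality extends to maximizing utility and to p-values.
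\end{abstract}

\section{Introduction}

The closed eBH procedure \cite{Xu}, which improves on the eBH procedure \cite{WR},
allows its level to be chosen post hoc,
but only in the relative sense of \cite{Grunwald,Koning}:
what is controlled is the expected ratio of the false discovery proportion to the level.
Vovk \cite[Remark~4]{Vovk} gives an example in which
the expected difference between the two is $23/200$.
A researcher who keeps repeating such a study
will systematically understate her errors.
The absolute eBH procedure, proposed in the same remark, removes the bias,
but it needs a reference level chosen in advance
and typically cannot report levels much below it.
Can we tune the false discovery rate freely and keep the long-run meaning of the levels,
and is there a best way of doing so?
This paper shows that in a sequence of studies both answers are positive,
even though we are never told which hypotheses were true.

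In Sect.~\ref{sec:absolute} we replace the reference level by a vector of $K$ reference levels
and check that, in a single study, no symmetric procedure can avoid such a vector.
This is an analogue of the complete class theorems of \cite{VW,SunWang}.
Our levels are conservative estimates of the false discovery rate,
as studied in \cite{Storey,STS} under independence or weak dependence;
for independent p-values, Gao \cite{Gao} even obtains validity conditional on a data-driven level.
We make no assumptions about dependence within a study.
Section~\ref{sec:learning} shows how to learn the reference levels from earlier studies,
adapting the chaining technique of \cite{CGGG,Han}.

The main results, Theorems~\ref{thm:universal} and~\ref{thm:rate},
are in Sect.~\ref{sec:universal}.
They compare the resulting procedure with all methods that have a long-run guarantee.
The key step is to show that any given collection of studies can be generated, in random order,
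by valid e-variables in such a way that the total false discovery proportion
is about as large as we report.
Therefore, no valid method can report much less.
(Online false discovery rate control, as in \cite{FS,XFR}, is a different problem:
there the level is fixed and the discoveries are pooled.)
Section~\ref{sec:utility} treats utility functions,
Sect.~\ref{sec:p} treats p-values,
and Sect.~\ref{sec:conclusion} lists some limitations.

We write $[K]:=\{1,\dots,K\}$ and $x^+:=\max(x,0)$.
The letter $C$ stands for absolute constants, not necessarily the same at each occurrence,
and the constants in $O(\cdot)$ are also absolute.
Time is measured in arithmetic operations.

\section{Absolutely valid procedures}
\label{sec:absolute}

Each study tests $K$ base hypotheses.
Its \emph{report} is a pair $z=(e,R)$,
where $e\in[0,\infty)^K$ is the vector of e-values and $R\subseteq[K]$ is the rejection set.
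The \emph{blank} report is $(0,\emptyset)$.
A permutation $\sigma$ of $[K]$ acts on reports by relabelling the hypotheses:
$\sigma z:=((e_{\sigma^{-1}(k)})_{k\in[K]},\sigma(R))$.
For $I\subseteq[K]$ set
\[
  \FDP_I(R):=\frac{|R\cap I|}{|R|\vee1},
  \qquad
  e_I:=\frac1{|I|}\sum_{k\in I}e_k
  \quad(e_\emptyset:=1).
\]

A sequence of studies is described by a \emph{scenario}.
It consists of a filtration $\FFF_0\subseteq\FFF_1\subseteq\cdots$ on a probability space,
$\FFF_{n-1}$-measurable sets $I_n\subseteq[K]$ (the true hypotheses of the $n$th study),
and $\FFF_n$-measurable reports $Z_n=(E_n,R_n)$ such that, for all $n$ and $k$,
\begin{equation}\label{eq:scenario}
  \E(E_{n,k}\mid\FFF_{n-1})\le1
  \quad\text{on the event $\{k\in I_n\}$}.
\end{equation}
This is the sequential setting of \cite[Sect.~2]{Vovk},
with $K$ fixed and $I_1$ allowed to be random.
It includes independent studies,
and it puts no restrictions on how $R_n$ depends on the data seen so far.
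We set
\[
  \FDP_n:=\FDP_{I_n}(R_n),
  \qquad
  S_N:=\sum_{n=1}^N\FDP_n.
\]

For a vector $c\in[0,\infty)^K$ of \emph{reference levels} (with $c_0:=0$),
define the level of a report $z=(e,R)$ by
\begin{equation}\label{eq:level}
  \alpha^c(z):=\max_{I\subseteq[K]}G(z,I,c_{|I|}),
  \qquad
  G(z,I,a):=\FDP_I(R)-a(e_I-1).
\end{equation}
The absolute eBH procedure of \cite{Vovk} is the case $c_1=\dots=c_K$.
We will use vectors $c\in[0,U]^K$, where the \emph{cap} $U$ is always at least~$1$;
then $0\le\alpha^c\le2U$.

\begin{proposition}\label{prop:valid}
  In any scenario, let $\alpha_n:=\alpha^{c_n}(Z_n)$, $n\in[N]$,
  where $c_n\in[0,U]^K$ is $\FFF_{n-1}$-measurable.
  Then
  \begin{equation}\label{eq:absolute}
    \E(\FDP_n-\alpha_n\mid\FFF_{n-1})\le0
  \end{equation}
  and, for all $\epsilon>0$,
  \begin{equation}\label{eq:LD}
    \P\left(S_N\ge\sum_{n=1}^N\alpha_n+N\epsilon\right)
    \le
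    \exp\left(-\frac{N\epsilon^2}{2U^2}\right).
  \end{equation}
\end{proposition}

\begin{proof}
  By \eqref{eq:level},
  $\FDP_n-\alpha_n\le\min(1,c_{n,|I_n|}(E_{n,I_n}-1))$.
  The right-hand sides lie in $[-U,1]$
  and are supermartingale differences by \eqref{eq:scenario}.
  This gives \eqref{eq:absolute},
  and the Hoeffding--Azuma inequality \cite{Hoeffding} gives \eqref{eq:LD}.
\end{proof}

Let us see what is possible in one study.
A \emph{procedure} is a measurable function $A$ from reports to $[0,\infty]$;
the value $\infty$ marks the sets that it does not offer.
It is \emph{symmetric} if it is invariant under relabelling,
and it is \emph{absolutely valid} if
\[
  \E\max_{R\subseteq[K]}\bigl(\FDP_I(R)-A(E,R)\bigr)\le0
\]
for all $I\subseteq[K]$ and all random $E\in[0,\infty)^K$ with $\E E_k\le1$, $k\in I$.
Each $\alpha^c$ is absolutely valid.
So is any method controlling the false discovery rate at a fixed level $\alpha$
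under arbitrary dependence,
if we assign $\alpha$ to its output and to $\emptyset$, and $\infty$ to the other sets.

\begin{proposition}\label{prop:complete}
  If $A$ is symmetric and absolutely valid and $A(\cdot,\emptyset)\le U$,
  then $A\ge\alpha^c$ for some $c\in[0,U]^K$.
\end{proposition}

\begin{proof}
  We argue as for symmetric e-merging functions \cite{VW}.
  Fix $h\in[K]$, and set $I:=[h]$ and $\phi(e):=\max_R(\FDP_I(R)-A(e,R))\in[-U,1]$.
  A uniformly random permutation of the coordinates in $I$
  preserves $\phi(e)$ and gives each of them mean $e_I$.
  Hence $\phi(e)\le0$ whenever $e_I\le1$, and
  \[
    c_h:=\inf_{e':e'_I<1}\frac{-\phi(e')}{1-e'_I}
  \]
  belongs to $[0,U]$ (consider $e'=0$).
  If $e_I=1+x$ and $e'_I=1-y$ with $x,y>0$,
  mixing $e$ and $e'$ in the proportion $y:x$ before permuting
  gives $y\phi(e)+x\phi(e')\le0$, and so $\phi(e)\le c_hx$.
  Thus $\phi(e)\le c_h(e_I-1)$ for all $e$, i.e., $A(z)\ge G(z,I,c_h)$ for all $z$.
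  By symmetry, this holds for every $I$ of size $h$.
\end{proof}

Reference levels are therefore unavoidable.
In particular, a symmetric absolutely valid procedure that always gives $\emptyset$ level $0$
must give every nonempty set level at least $1$.
There is also no good default choice of $c$.
Already for $K=1$, the levels of the blank report and of $(2,\{1\})$ add up to at least $1$,
although either of them can be $0$.

\section{Learning the reference levels}
\label{sec:learning}

Our first goal is to do almost as well as the best vector $c$ chosen in hindsight.
The remainder will be of order
\[
  \rho(N):=\sqrt{N\ln(2K)}\,\ln^{3/2}(2N).
\]
It depends on $K$ so weakly because sets of similar sizes can share a reference level.
For $j\ge1$, let $\PPP_j$ be the partition of $[K]$ into blocks
according to the value of $\lfloor8^j\ln h\rfloor$, $h\in[K]$.
Then $\PPP_{j+1}$ refines $\PPP_j$, and $|\PPP_j|\le1+8^j\ln K$.
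Let $\CCC_j$ be the set of multiples of $8^{-j}U$ in $[0,U]$, and let $\CCC_0:=\{0\}$.

\begin{lemma}\label{lem:cover}
  For all $c\in[0,U]^K$, $j\ge1$, and $B\in\PPP_j$
  there is $a_j(B)\in\CCC_j$ such that
  \[
    G(z,I,a_j(B))\le\alpha^c(z)+2U8^{-j}
  \]
  for all reports $z$ and all $I$ with $|I|\in B$.
\end{lemma}

\begin{proof}
  Let $h:=\min B$, so that $h/|I|\ge\exp(-8^{-j})\ge1-8^{-j}$.
  A uniformly random subset $I'\subseteq I$ of size $h$ satisfies
  $\E e_{I'}=e_I$ and $\E\FDP_{I'}(R)=(h/|I|)\FDP_I(R)$.
  Therefore,
  \begin{equation}\label{eq:subsample}
    G(z,I,c_h)\le\E G(z,I',c_h)+8^{-j}\le\alpha^c(z)+8^{-j}.
  \end{equation}
  Let $a_j(B)$ be $c_h$ rounded up to an element of $\CCC_j$.
  Since $e_I\ge0$, the rounding increases $G$ by at most $8^{-j}U$.
\end{proof}

The approximation in Lemma~\ref{lem:cover} is one-sided,
like that in the bidding problem of \cite{Han},
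and Algorithm~\ref{alg} uses it at all scales at once.
Given a horizon $M$, let the depth $D$ be the largest nonnegative integer with
$64^D\le M/(\ln(2K)\ln(2M))$, or $0$ if there is none.
The algorithm keeps positive weights $w_{j,a,B}(a')$
for $0\le j<D$, $a\in\CCC_j$, $B\in\PPP_{j+1}$, and $a'\in\CCC_{j+1}$.
For $h\in[K]$ and a function $\lambda$ on $\CCC_0\cup\dots\cup\CCC_D$,
set $\Lambda_D:=\lambda$ and, for $j=D-1,\dots,0$,
\begin{equation}\label{eq:recursion}
  \Lambda_j(a):=
  \frac{\lambda(a)+\sum_{a'}w_{j,a,B}(a')\Lambda_{j+1}(a')}{1+\sum_{a'}w_{j,a,B}(a')},
  \qquad a\in\CCC_j,
\end{equation}
where $B$ is the block of $\PPP_{j+1}$ containing $h$.
The value of $\Lambda_0$ at the only element of $\CCC_0$ is $\int\lambda\dd\pi^h$
for a probability measure $\pi^h$ that does not depend on $\lambda$.
It is the law of the endpoint of a random path that, at $a\in\CCC_j$,
either stops (with weight $1$) or moves to some $a'\in\CCC_{j+1}$.
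To \emph{update the weights} for $(h,\lambda)$
means to compute \eqref{eq:recursion} and then to set
\begin{equation}\label{eq:update}
  w_{j,a,B}(a'):=w_{j,a,B}(a')\Bigl(1+8^{j-D}\bigl(\lambda(a)-\Lambda_{j+1}(a')\bigr)\Bigr)
\end{equation}
for all $j$, $a$, $a'$ and for the block $B\in\PPP_{j+1}$ containing $h$.

\begin{algorithm}[bt]
  \caption{Learning the reference levels}
  \label{alg}
  \begin{algorithmic}[1]
    \Require A horizon $M$, a cap $U$, and reports $z_1,\dots,z_M$ arriving one by one.
    \Ensure Reference levels $c_n\in[0,U]^K$ and levels $\alpha_n$.
    \State set all weights to $1$
    \For{$n=1,\dots,M$}
      \State $c_{n,h}:=\int a\dd\pi^h(a)$ for all $h\in[K]$
      \State read $z_n$ and output $\alpha_n:=\alpha^{c_n}(z_n)$
      \State find $I$ with $G(z_n,I,c_{n,|I|})=\alpha_n$ \Comment{ties are broken by a fixed rule}
      \State $h_n:=|I|\vee1$ and $\lambda_n(a):=G(z_n,I,a)^+/(2U)$
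      \State update the weights for $(h_n,\lambda_n)$
    \EndFor
  \end{algorithmic}
\end{algorithm}

The algorithm needs no feedback about the true hypotheses:
it learns from the least favourable set $I$ instead.

\begin{proposition}\label{prop:regret}
  For all $N\le M$, all reports $z_1,\dots,z_N$, and all $c\in[0,U]^K$,
  Algorithm~\ref{alg} satisfies
  \[
    \sum_{n=1}^N\alpha_n\le\sum_{n=1}^N\alpha^c(z_n)+CU\rho(M).
  \]
  It takes time $O(K\log(2K)+M^{3/2})$ per study.
\end{proposition}

\begin{proof}
  The functions $\lambda_n$ take values in $[0,1]$.
  Since $G$ is affine in $a$,
  we have $\alpha_n\le2U\int\lambda_n\dd\pi^{h_n}_n$,
  where $\pi_n^h$ is $\pi^h$ before the $n$th update.
  Set $l_n:=\alpha^c(z_n)/(2U)$.
  By Lemma~\ref{lem:cover}, $\lambda_n(a_j(B))\le l_n+8^{-j}$ whenever $h_n\in B\in\PPP_j$
  (if $I=\emptyset$, then $\lambda_n=0$).
  Lemma~\ref{lem:chain} in Appendix~\ref{app} now bounds
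  $\sum_n(\alpha_n-\alpha^c(z_n))/(2U)$ by
  \[
    (4D+1)8^{-D}M+\sum_{j=1}^D8^{D-j+1}H_j,
  \]
  where $H_j=|\PPP_j|\ln(8^j+2)=O(j8^j\ln(2K))$.
  The second addend is $O(8^DD^2\ln(2K))$,
  and $D=O(\ln(2M))$.
  By the choice of $D$, both addends are $O(\rho(M))$.

  The recursion \eqref{eq:recursion} and the update \eqref{eq:update} take time $O(64^D)$.
  Computing $c_n$ requires one recursion for each block of $\PPP_D$,
  and so takes time $O(K+M^{3/2})$; the same is true of the initialization.
  To compute \eqref{eq:level}, sort the e-values in $R$ and outside $R$
  and form their partial sums.
  For given $h=|I|$ and $m=|I\cap R|$,
  it is optimal to take the $m$ smallest e-values in $R$ and the $h-m$ smallest outside $R$.
  The resulting value of $G$ is concave in $m$,
  and so for each $h$ it can be maximized by bisection.
\end{proof}

The vector $c_n$ is known before the $n$th study,
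so the researcher can look at the levels of all rejection sets before choosing one.
The exchange argument of \cite[Lemma~7]{Vovk} applies to \eqref{eq:level}
and shows that the best set of size $r$ consists of the hypotheses with the $r$ largest e-values.
The whole frontier can therefore be displayed in time $O(K^2\log(2K))$.

\section{The universal procedure}
\label{sec:universal}

We now describe our competitors.
They are only asked to bound the total $S_N$,
and they may do so after seeing all the reports.
A measurable function $T$ from finite sequences of reports to $[0,\infty]$
is a \emph{frequentist bound} if, for each $\epsilon>0$, there are $\kappa>0$ and $N_0$ such that
\begin{equation}\label{eq:bound}
  \P\bigl(S_N\ge T(Z_1,\dots,Z_N)+N\epsilon\bigr)\le\exp(-\kappa N)
\end{equation}
for all $N\ge N_0$ and all scenarios.
It is \emph{regular} if we can take $\kappa=\epsilon^2/3$ and $N_0=1$,
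and if inserting a blank report anywhere in a sequence increases $T$ by at most $1$.

Inequality \eqref{eq:bound} is the kind of guarantee
that \cite[Proposition~2]{Vovk} gives for the closed eBH procedure at a fixed level.
If $A$ is any absolutely valid procedure with $A(\cdot,\emptyset)\le1$,
then $\sum_nA(z_n)$ is a regular frequentist bound,
by the Hoeffding--Azuma inequality applied to $\max_R(\FDP_{I_n}(R)-A(E_n,R))\in[-1,1]$.
In general, $T$ need not be additive, monotone, or computable.

Let $\bar T(z_1,\dots,z_N)$ be the average of $T$
over all $N!$ orderings of the reports and all $(K!)^N$ ways of relabelling their hypotheses.
We call $T$ \emph{symmetric} if $\bar T=T$.
We will compete with $\bar T$, since a bound can be tailored to one particular sequence.
(For $K=1$ and each sequence consisting of blank reports and reports $(2,\{1\})$,
Proposition~\ref{prop:valid} provides a frequentist bound vanishing on that sequence.
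But a uniformly random such sequence arises in a scenario with $\E S_N=N/2$.)

The next proposition says that no frequentist bound
is essentially better than the best fixed reference levels.

\begin{proposition}\label{prop:converse}
  Let $\mathbf z=(z_1,\dots,z_N)$ be any sequence of reports, and set
  $V_U:=\min_{c\in[0,U]^K}\sum_{n=1}^N\alpha^c(z_n)$.
  If the left-hand side of \eqref{eq:bound} is at most $q$ in all scenarios, then
  \begin{equation}\label{eq:converse-1}
    V_U\le\bar T(\mathbf z)+N\epsilon+Nq\exp(N/U)+CU\rho(N).
  \end{equation}
  If $T$ is a regular frequentist bound, then
  \begin{equation}\label{eq:converse-2}
    V_1\le\bar T(\mathbf z)+C\rho(N).
  \end{equation}
\end{proposition}

\begin{proof}
  We may assume $\bar T(\mathbf z)<\infty$.
  Write $z_i=(e^i,R^i)$, let $z_0=(e^0,R^0)$ be the blank report, and set
  \[
    \Psi(L):=\min_{c\in[0,U]^K}\sum_{i\in L}\alpha^c(z_i),
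    \qquad L\subseteq[N].
  \]
  We will construct a scenario that draws $z_1,\dots,z_N$ without replacement,
  inserting blank reports to keep the e-variables valid.

  \emph{Step 1: random subsets of the studies.}
  Let $m\in[N]$.
  Draw $m$ indices from $[N]$ independently and uniformly,
  let $\nu_i$ be the number of times $i$ is drawn,
  and run Algorithm~\ref{alg} with $M:=m$ on the corresponding reports.
  Since $c_n$ depends only on the earlier draws, $\E\alpha_n\ge V_U/N$.
  By Proposition~\ref{prop:regret},
  \[
    \frac{mV_U}{N}\le\E\min_c\sum_{i=1}^N\nu_i\alpha^c(z_i)+CU\rho(m).
  \]
  Extend the set of drawn indices uniformly at random to a set $L_m$ of size $m$.
  By symmetry, $L_m$ is uniformly distributed,
  and $\E(\nu_i\mid L_m)$ is $1$ for $i\in L_m$ and $0$ otherwise.
  Hence the expected minimum above is at most $\E\Psi(L_m)$
  (this is Hoeffding's comparison of sampling with and without replacement
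  \cite[Theorem~4]{Hoeffding}).
  As $\sum_{m\le N}\rho(m)/m\le2\rho(N)$, we obtain
  \begin{equation}\label{eq:step-1}
    \sum_{m=1}^N\frac{\E\Psi(L_m)}{m}\ge V_U-CU\rho(N).
  \end{equation}

  \emph{Step 2: duality.}
  Fix a nonempty $L\subseteq[N]$, and let $\mu$ range over the distributions of pairs $(i,J)$,
  $J\subseteq[K]$, under which $i$ is uniform on $L$.
  By the minimax theorem,
  \begin{align}
    \frac{\Psi(L)}{|L|}
    &=\min_c\max_\mu\E_\mu G(z_i,J,c_{|J|})
    =\max_\mu\left(\E_\mu\FDP_J(R^i)-U\sum_{h=1}^Kb_h(\mu)\right),
    \label{eq:duality}\\
    b_h(\mu)&:=\Bigl(\E_\mu\bigl((e^i_J-1)1_{\{|J|=h\}}\bigr)\Bigr)^+.
    \notag
  \end{align}
  Let $\mu_L$ attain the last maximum, and set $b_L:=\sum_hb_h(\mu_L)$.
  Since $\Psi(L)\ge0$, we have $b_L\le1/U$.

  \emph{Step 3: the scenario.}
  Start from $L:=[N]$.
  While $L\ne\emptyset$, generate the $n$th study as follows.
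  With probability $1/(1+b_L)$ draw $(i,J)$ from $\mu_L$,
  and with probability $b_h(\mu_L)/(1+b_L)$, $h\in[K]$, set $(i,J):=(0,[h])$.
  Draw an independent uniformly random permutation $\sigma$ of $[K]$, and set
  \[
    I_n:=\sigma(J),\qquad Z_n:=\sigma z_i.
  \]
  If $i\ne0$, call the study \emph{genuine} and remove $i$ from $L$.
  Let $\tau$ be the number of the last genuine study;
  after it, let $I_n:=\emptyset$ and $Z_n:=z_0$.
  Let $\FFF_{n-1}$ be generated by $I_n$
  and by the triples $(i,J,\sigma)$ of the first $n-1$ studies.

  Let us check \eqref{eq:scenario} for $n\le\tau$.
  Given the earlier triples and $(i,J)$, the set $I_n$ is uniform among the sets of size $|J|$.
  So, for the pair $(i,J)$, conditioning on a value of $I_n$ of size $h\ge1$
  is the same as conditioning on $|J|=h$.
  Given $(i,J)$ and $I_n$, the index $\sigma^{-1}(k)$ is uniform on $J$ for each $k\in I_n$.
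  Therefore, $\E(E_{n,k}-1\mid\FFF_{n-1})$ is a positive multiple of
  \[
    \E_{\mu_L}\bigl((e^i_J-1)1_{\{|J|=h\}}\bigr)-b_h(\mu_L)\le0.
  \]

  Given the current $L$, the pair $(i,J)$ of the next genuine study has distribution $\mu_L$,
  and the expected number of blank reports inserted before it is $b_L$.
  It follows that $\E\tau\le2N$
  and that the sequence $\mathbf Z'$ of the reports of the genuine studies
  is a uniformly random reordering and relabelling of $\mathbf z$.
  Thus $\E T(\mathbf Z')=\bar T(\mathbf z)$,
  and $L$ is distributed as $L_m$ when its size is $m$.
  Blank reports contribute nothing to $S_\tau$,
  and so \eqref{eq:step-1} and \eqref{eq:duality} give
  \begin{equation}\label{eq:step-3}
    \E S_\tau-U\E(\tau-N)\ge V_U-CU\rho(N).
  \end{equation}

  \emph{Step 4: proof of \eqref{eq:converse-1}.}
  Consider a possible value of the sequence of the $N$ genuine triples, and let $p$ be its probability.
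  The probability that the first $N$ triples take this value
  is at least $(1+1/U)^{-N}p\ge\exp(-N/U)p$.
  Summing over the values for which $S_\tau\ge T(\mathbf Z')+N\epsilon$,
  we see that this event has probability at most $q\exp(N/U)$.
  Since $S_\tau\le N$ and $T\ge0$,
  \[
    \E S_\tau\le\bar T(\mathbf z)+N\epsilon+Nq\exp(N/U),
  \]
  which we combine with \eqref{eq:step-3}.

  \emph{Step 5: proof of \eqref{eq:converse-2}.}
  Let $U:=1$ and $f(x):=3\sqrt{x\ln(x+1)}$.
  By regularity,
  \[
    \sum_{n=1}^\infty\E\bigl(S_n-T(Z_1,\dots,Z_n)-f(n)\bigr)^+
    \le\sum_{n=1}^\infty\frac{n}{(n+1)^3}\le1
  \]
  and $T(Z_1,\dots,Z_\tau)\le T(\mathbf Z')+\tau-N$.
  The function $f$ is increasing and concave, so that
  \[
    \E S_\tau\le\bar T(\mathbf z)+\E(\tau-N)+f(2N)+1.
  \]
  Now use \eqref{eq:step-3} and $f(2N)+1=O(\rho(N))$.
\end{proof}

Split the studies into \emph{epochs} $\{M,\dots,2M-1\}$, $M=1,2,4,\dots$,
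and restart Algorithm~\ref{alg} in each epoch with horizon $M$.
The \emph{universal procedure} uses the cap $U:=M^{1/4}$,
and the \emph{capped procedure} uses $U:=1$.
Both are deterministic, do not need to know $N$,
and spend time $O(K\log(2K)+n^{3/2})$ on the $n$th study.

\begin{theorem}\label{thm:universal}
  In every scenario, the levels $\alpha_n$ of the universal procedure
  satisfy \eqref{eq:absolute} for all $n$ and \eqref{eq:LD} with $U=N^{1/4}$, and so
  \[
    \limsup_{N\to\infty}\frac1N\sum_{n=1}^N(\FDP_n-\alpha_n)\le0\quad\text{a.s.}
  \]
  For every frequentist bound $T$,
  \[
    \limsup_{N\to\infty}\;\sup_{z_1,\dots,z_N}\;
    \frac1N\left(\sum_{n=1}^N\alpha_n-\bar T(z_1,\dots,z_N)\right)\le0.
  \]
\end{theorem}

\begin{proof}
  The first statement follows from Proposition~\ref{prop:valid} and the Borel--Cantelli lemma.
  For the second, fix $\epsilon>0$, take $\kappa$ from \eqref{eq:bound},
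  and set $U^*:=\max(1,2/\kappa)$.
  The finitely many epochs with $M^{1/4}<U^*$ contribute a bounded amount to $\sum_n\alpha_n$.
  In each of the others apply Proposition~\ref{prop:regret} to the vector $c$ attaining $V_{U^*}$.
  The remainders add up to $O(N^{1/4}\rho(N))$,
  so that $\sum_{n\le N}\alpha_n\le V_{U^*}+o(N)$.
  By \eqref{eq:converse-1} with $q:=\exp(-\kappa N)$,
  we have $V_{U^*}\le\bar T+N\epsilon+o(N)$.
  Neither $o(N)$ depends on the reports, and $\epsilon$ is arbitrary.
\end{proof}

For regular competitors we can find the size of the remainder.

\begin{theorem}\label{thm:rate}
  The capped procedure satisfies \eqref{eq:absolute} and \eqref{eq:LD} with $U=1$.
  For every regular frequentist bound $T$, every $N$, and all reports $z_1,\dots,z_N$,
  \[
    \sum_{n=1}^N\alpha_n\le\bar T(z_1,\dots,z_N)+C\sqrt{N\ln(2K)}\,\ln^{3/2}(2N).
  \]
  Conversely, let $W\ge0$ be any measurable function of $N$ reports
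  such that $\E W(Z_1,\dots,Z_N)\ge\E S_N$ in every scenario.
  Then there are reports $z_1,\dots,z_N$ and a symmetric regular frequentist bound $T$ such that
  \[
    W(z_1,\dots,z_N)\ge T(z_1,\dots,z_N)+\frac1{10}\sqrt{N\min(N,\log_2(K+1))}.
  \]
\end{theorem}

\begin{proof}
  Validity follows from Proposition~\ref{prop:valid}.
  For the upper bound, sum Proposition~\ref{prop:regret} over the epochs
  and apply \eqref{eq:converse-2}.

  For the converse, let $d:=\min(N,\lfloor\log_2K\rfloor+1)$
  and split the studies into groups $j=0,\dots,d-1$ of sizes $N_j\ge N/(2d)$.
  Let $\xi_n$ be independent uniform signs.
  For $n$ in group $j$, set $I_n:=R_n:=[2^j]$,
  $E_{n,k}:=1+\xi_n$ for $k\le2^j$, and $E_{n,k}:=3K$ for $k>2^j$.
  This is a scenario with $S_N=N$, and so $\E W\ge N$.

  Let $c\in\{1/2,1\}^K$ take a constant value $\gamma_j$ on each range $2^{j-1}<h\le2^j$, $j<d$.
  We claim that $\alpha^c(Z_n)=1-\gamma_j\xi_n$ in group $j$.
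  This value is nonnegative and is attained at $I=[2^j]$.
  A set $I\not\subseteq[2^j]$ has mean e-value at least $3$, so that $G\le0$.
  A set $I\subseteq[2^j]$ of size $h\ge1$ has $G=h2^{-j}-c_h\xi_n$.
  This is at most $1-\gamma_j\xi_n$, because either $c_h=\gamma_j$,
  or $h2^{-j}\le1/2$ and $|c_h-\gamma_j|\le1/2$.

  Let $Y_j$ be the sum of $\xi_n$ over group $j$,
  and choose $\gamma_j:=1$ if $Y_j\ge0$ and $\gamma_j:=1/2$ otherwise.
  Then
  \[
    \sum_{n=1}^N\alpha^c(Z_n)=N-\sum_{j<d}\left(\frac34Y_j+\frac14|Y_j|\right).
  \]
  By H\"older's inequality, $\E|Y_j|\ge(\E Y_j^2)^{3/2}(\E Y_j^4)^{-1/2}\ge\sqrt{N_j/3}$.
  The expectation of the last display is therefore at most $N-\sqrt{Nd}/10$.
  Hence $W\ge\sum_n\alpha^c(Z_n)+\sqrt{Nd}/10$ for some realization of the signs.
  Fix this realization and its $c$, and let $T:=\sum_n\alpha^c(z_n)$.
\end{proof}

For example, if all the chosen sets turn out to be allowed by the closed eBH procedure
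at some common level $\alpha$, perhaps found only afterwards,
the average level of the capped procedure is at most $\alpha+C\rho(N)/N$.
It can be much smaller.

\begin{remark}
  Suppose that in each study one e-value is $0$ and the other $K-1\ge1$ are $2$,
  and that the latter hypotheses are rejected.
  The closed eBH procedure makes no discoveries at levels below $1/2$,
  and the absolute eBH procedure reports at least $1/2$ whatever its reference level.
  But $c_h:=h/K$ gives
  \[
    \alpha^c(e,R)=\sum_{k=1}^K\left(\frac{1_{\{k\in R\}}}{K-1}-\frac{e_k-1}{K}\right)^+=\frac2K,
  \]
  and so the average level of both our procedures is at most $2/K+o(1)$.
\end{remark}

\begin{remark}
  A level $\alpha_n$ may exceed $1$.
  If this is undesirable, the excess can be carried forward by reporting
  $\alpha'_n:=\min(1,\sum_{i\le n}\alpha_i-\sum_{i<n}\alpha'_i)$.
  The total can only decrease.
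  After the last time $m\le N$ at which the two totals agree we have $\alpha'_n=1$,
  so that $S_N-\sum_{n\le N}\alpha'_n\le S_m-\sum_{n\le m}\alpha_n$.
  By the maximal form of the Hoeffding--Azuma inequality, \eqref{eq:LD} is preserved;
  only \eqref{eq:absolute} may be lost.
\end{remark}

\section{Maximizing utility}
\label{sec:utility}

So far the competitor has had to assess the same rejection sets as ours,
whereas a researcher using it might have preferred different sets.
Suppose that her utility in the $n$th study is $u_n(R)-\alpha$,
where $u_n:2^{[K]}\to\R$ is arbitrary and is disclosed to us only after the study.
Given $c_n$ and the vector of e-values $e^n$,
she chooses $R_n$ maximizing $u_n(R)-\alpha^{c_n}(e^n,R)$.
We now allow $c_n$ to be drawn at random before the study;
Proposition~\ref{prop:valid} still applies.

\begin{theorem}\label{thm:utility}
  The universal and capped procedures have randomized versions,
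  with the same properties of validity,
  such that, for every fixed sequence $(e^n,u_n)$ and all sets $R'_1,\dots,R'_N$,
  \[
    \E\sum_{n=1}^N\bigl(u_n(R_n)-\alpha_n\bigr)
    \ge
    \sum_{n=1}^Nu_n(R'_n)-\bar T\bigl((e^1,R'_1),\dots,(e^N,R'_N)\bigr)-\Delta_N.
  \]
  For the universal version, $T$ is any frequentist bound
  and $\Delta_N=o(N)$ depends only on $N$, $K$, and $T$.
  For the capped version, $T$ is any regular frequentist bound and $\Delta_N=C\rho(N)$.
\end{theorem}

\begin{proof}
  In each epoch use \eqref{eq:recursion} and \eqref{eq:update} with a single value of $h$,
  replacing $\CCC_0$ by the set consisting of the zero vector
  and $\CCC_j$, $j\ge1$, by the set $\CCC'_j$ of vectors in $\CCC_j^K$
  that are constant on the blocks of $\PPP_j$.
  Draw $c_n$ from the resulting measure $\pi_n$, and update the weights with
  \[
    \lambda_n(c):=\frac1{2U}
    \Bigl(\max_Ru_n(R)-\max_R\bigl(u_n(R)-\alpha^c(e^n,R)\bigr)\Bigr)\in[0,1].
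  \]
  By Lemma~\ref{lem:cover}, for each $c\in[0,U]^K$ and $j\ge1$ there is $c'\in\CCC'_j$
  with $\alpha^{c'}\le\alpha^c+2U8^{-j}$,
  and hence with $\lambda_n(c')\le\lambda_n(c)+8^{-j}$ for all $n$.
  Besides, $\ln(|\CCC'_j|+1)\le|\PPP_j|\ln(|\CCC_j|+1)$.
  Lemma~\ref{lem:chain} with $l_n:=\lambda_n(c)$
  and the calculation in the proof of Proposition~\ref{prop:regret}
  show that the expected utility over any initial part of the epoch is at least
  \[
    \sum_n\bigl(u_n(R'_n)-\alpha^c(e^n,R'_n)\bigr)-CU\rho(M).
  \]
  Sum over the epochs and apply Proposition~\ref{prop:converse} to the reports $(e^n,R'_n)$,
  as in the proofs of Theorems~\ref{thm:universal} and~\ref{thm:rate}.
\end{proof}

The argument within an epoch also works for a utility function $F(|R|,\alpha)$, as in \cite{Vovk},
provided it is decreasing and $1$-Lipschitz in $\alpha\ge0$.
In view of Proposition~\ref{prop:complete},
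the expected total utility of the capped version is then at most $C\rho(N)$ below that offered
by any symmetric absolutely valid procedure $A$ with $A(\cdot,\emptyset)\le1$.

\section{The case of p-values}
\label{sec:p}

Now let a report be $z=(p,R)$ with $p\in(0,1]^K$,
let the blank report be $((1,\dots,1),\emptyset)$,
and replace \eqref{eq:scenario} by the requirement that
$\P(P_{n,k}\le t\mid\FFF_{n-1})\le t$ on $\{k\in I_n\}$ for all $t\in(0,1]$.
Frequentist bounds are defined as before.
A reference level is now a finitely supported measure $a$ on $(0,1]$ of total mass $\|a\|\le U$.
In \eqref{eq:level} we set $G(z,\emptyset,a):=0$ and, for $I\ne\emptyset$,
\[
  G(z,I,a):=\FDP_I(R)-\frac1{|I|}\sum_{k\in I}g_a(p_k)+\|a\|,
  \qquad
  g_a(x):=\int\frac{1_{\{x\le t\}}}{t}\dd a(t).
\]

\begin{theorem}\label{thm:p}
  There are procedures for p-values for which
  Theorem~\ref{thm:universal}, the direct part of Theorem~\ref{thm:rate},
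  and Theorem~\ref{thm:utility} hold
  with $N^{2/3}\ln^2(2KN)$ in place of $\rho(N)$.
\end{theorem}

\begin{proof}
  As before, $G$ is affine in $a$ and $0\le\alpha^c\le2U$.
  Proposition~\ref{prop:valid} holds since $g_a\ge0$ and $\E g_a(P)\le\|a\|$ for a valid p-value $P$.
  Only two other arguments need changing.

  The first is the rounding in Lemma~\ref{lem:cover}; \eqref{eq:subsample} remains true.
  Let $\gamma:=8^{-j-1}$ and $t_i:=(1+\gamma)^{-i}$, $i=0,\dots,d$,
  where $d$ is the first index with $t_d\le\gamma/K$.
  Given $a$, delete its atoms in $(0,t_d]$.
  Move each remaining atom $t$ to the smallest $t_i\ge t$, multiplying its mass by $t_i/t$.
  Add an atom of mass $2KUt_d$ at $t_d$,
  and round all masses up to multiples of $\gamma U/(d+1)$.
  The resulting measure $\tilde a$ satisfies $\|\tilde a\|\le\|a\|+4\gamma U$,
  $g_{\tilde a}\ge g_a$ on $(t_d,1]$, and $g_{\tilde a}\ge2KU$ on $(0,t_d]$.
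  If $p_k\le t_d$ for some $k\in I$, then $G(z,I,\tilde a)\le4\gamma U$;
  otherwise, $G(z,I,\tilde a)\le G(z,I,a)+4\gamma U$.
  The measure $a':=\tilde a/(1+4\gamma)$ has mass at most $U$,
  and since $G(z,I,0)\le1$,
  \[
    G(z,I,a')\le G(z,I,\tilde a)^++4\gamma\le G(z,I,a)^++8^{-j}U.
  \]
  So Lemma~\ref{lem:cover} holds with $\CCC_j$ the set of all such $a'$,
  and $|\CCC_j|\le(2(d+1)/\gamma+1)^{d+1}$.
  Set $\ell:=\ln(2KM)$, and let $D$ be the largest nonnegative integer with $8^D\le M^{1/3}/\ell$,
  or $0$ if there is none.
  For $1\le j\le D$ we have $d=O(8^j\ell)$ and $H_j=O(64^j\ell^3)$.
  Lemma~\ref{lem:chain} then gives the inequality of Proposition~\ref{prop:regret}
  with $\rho(M):=M^{2/3}\ell^2$.
  This $\rho$ also satisfies $\sum_{m\le N}\rho(m)/m\le2\rho(N)$ and $N^{1/4}\rho(N)=o(N)$.

  The second is Steps~2 and~3 in the proof of Proposition~\ref{prop:converse}
  (where $V_U$ becomes an infimum).
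  Let $\mathcal T$ be the finite set of p-values below $1$ occurring in $\mathbf z$,
  and in the definition of $\Psi$ allow only measures supported on $\mathcal T$.
  This can only increase $\Psi$, so \eqref{eq:step-1} still holds.
  Now \eqref{eq:duality} holds with
  \[
    b_h(\mu):=\max_{t\in\mathcal T}
    \left(\E_\mu\left(\left(\frac{|\{k\in J:p^i_k\le t\}|}{th}-1\right)1_{\{|J|=h\}}\right)\right)^+
  \]
  (and $b_h:=0$ if $\mathcal T=\emptyset$).
  Step~3 gives $\P(P_{n,k}\le t\mid\FFF_{n-1})\le t$ for $k\in I_n$ and $t\in\mathcal T$.
  This extends to all $t$, since $P_{n,k}$ takes values in $\mathcal T\cup\{1\}$.
\end{proof}

\begin{remark}
  Suppose that each study rejects at least $r$ hypotheses, all with p-values at most $t$,
  and let $s\in(0,1)$ satisfy $Kt\le r(1-s)$.
  The reference levels $c_h:=\frac{ht}{r}(\delta_t+\frac{s}{1-s}\delta_s)$ have mass at most $1$ and give
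  \[
    \alpha^c(p,R)\le\frac{t\,|\{k:p_k>s\}|}{r(1-s)}.
  \]
  The right-hand side is Storey's estimate \cite{Storey} for $r$ rejections at threshold $t$.
  Our average level is asymptotically no larger than its average,
  without knowledge of $r$, $s$, or $t$,
  and without the logarithmic correction for arbitrary dependence used in \cite{BY}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In one study there is no best way to report an absolutely valid post hoc level.
In a sequence of studies there is an asymptotically best way,
and it is the same for all data sequences and all ways of choosing the rejection sets.

The guarantee concerns averages and is not conditional on the reported level;
in particular, the levels assigned to empty rejection sets count towards the total.
We have made no attempt to optimize the constants,
and the two bounds in Theorem~\ref{thm:rate} differ by a factor of order $\log^{3/2}N$.
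The procedures of Theorems~\ref{thm:utility} and~\ref{thm:p} are not computationally efficient,
and we do not know whether the exponent $2/3$ for p-values is optimal.

\appendix

\section{A chaining inequality}
\label{app}

The following lemma is a variant of the chained exponential weighting of \cite{Han}.
Instead of exponential weights, \eqref{eq:update} uses the Prod update \cite{CMS}
relative to a baseline, as in \cite{SNL}.
As a result, a weight depends only on the last step of a path,
which keeps the number of weights polynomial.

In the lemma, $\CCC_0=\{a_0\},\CCC_1,\dots,\CCC_D$ are arbitrary nonempty finite sets,
and $\PPP_1,\dots,\PPP_D$ are successively finer partitions of a finite set.
All weights are initially $1$ and are updated for $(h_1,\lambda_1),\dots,(h_N,\lambda_N)$,
where the $\lambda_n$ take values in $[0,1]$.
We write $\pi_n^h$ for $\pi^h$ before the $n$th update.
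The statement is deterministic, so $h_n$ and $\lambda_n$ may depend on the current weights.

\begin{lemma}\label{lem:chain}
  Suppose that numbers $l_n\ge0$ and functions $a_j:\PPP_j\to\CCC_j$, $j\in[D]$,
  satisfy $\lambda_n(a_j(B))\le l_n+8^{-j}$ whenever $h_n\in B\in\PPP_j$.
  Then, with $H_j:=|\PPP_j|\ln(|\CCC_j|+1)$,
  \[
    \sum_{n=1}^N\left(\int\lambda_n\dd\pi_n^{h_n}-l_n\right)
    \le(4D+1)8^{-D}N+\sum_{j=1}^D8^{D-j+1}H_j.
  \]
\end{lemma}

\begin{proof}
  Set $\eta_j:=8^{j-D}$.
  Let $x_{n,j}$ and $y_{n,j}$ be the values of $\lambda_n$ and of the function $\Lambda_j$ of round $n$
  at the point $a_j(B)$, where $h_n\in B\in\PPP_j$ (at $a_0$ if $j=0$).
  They lie in $[0,1]$, and $x_{n,j}\le l_n+8^{-j}$ for all $j\ge0$.
  Define
  \[
    X_j:=\sum_n(x_{n,j}-l_n),
    \qquad
    Q_j:=\sum_n\left(y_{n,j}-l_n+\frac{\eta_j}{4}(x_{n,j}-y_{n,j})^2\right).
  \]
  It suffices to bound $Q_0$. Notice that $Q_D=X_D\le8^{-D}N$.

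  Fix $j<D$ and $B\in\PPP_{j+1}$.
  Let $a$ be the value of $a_j$ on the block containing $B$ ($a:=a_0$ if $j=0$),
  and write $w$ for $w_{j,a,B}$.
  In a round with $h_n\in B$, by \eqref{eq:recursion} and \eqref{eq:update},
  the total $1+\sum_{a'}w(a')$ is multiplied by $1+\eta_j(x_{n,j}-y_{n,j})$,
  and $w(a_{j+1}(B))$ is multiplied by $1+\eta_j(x_{n,j}-y_{n,j+1})$.
  In the other rounds $w$ does not change.
  The total starts at $|\CCC_{j+1}|+1$ and is always at least $\max(1,w(a_{j+1}(B)))$.
  Taking logarithms and summing over $B$,
  \[
    \sum_n\ln\bigl(1+\eta_j(x_{n,j}-y_{n,j})\bigr)+H_{j+1}
    \ge
    \left(\sum_n\ln\bigl(1+\eta_j(x_{n,j}-y_{n,j+1})\bigr)\right)^+.
  \]
  Since $v-v^2\le\ln(1+v)\le v-v^2/4$ for $|v|\le1/2$, this implies
  \begin{align}
    Q_j&\le X_j+H_{j+1}/\eta_j,\label{eq:stop}\\
    Q_j&\le\sum_n\bigl(y_{n,j+1}-l_n+\eta_j(x_{n,j}-y_{n,j+1})^2\bigr)+H_{j+1}/\eta_j.\label{eq:go}
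  \end{align}
  We have
  \[
    (x_{n,j}-y_{n,j+1})^2\le2|x_{n,j}-x_{n,j+1}|+2(x_{n,j+1}-y_{n,j+1})^2.
  \]
  As $x_{n,j}$ and $x_{n,j+1}$ are both at most $l_n+8^{-j}$,
  \[
    |x_{n,j}-x_{n,j+1}|\le2(l_n+8^{-j})-x_{n,j}-x_{n,j+1}.
  \]
  Using $2\eta_j=\eta_{j+1}/4$, we deduce from \eqref{eq:go} that
  \begin{equation}\label{eq:descend}
    Q_j\le Q_{j+1}+4\cdot8^{-D}N-2\eta_j(X_j+X_{j+1})+H_{j+1}/\eta_j.
  \end{equation}

  Let $i$ be the first $j$ with $X_j\le0$, or $D$ if there is none.
  Apply \eqref{eq:descend} for $j=0,\dots,i-1$, dropping the negative terms that involve $X_0,\dots,X_{i-1}$,
  and then apply \eqref{eq:stop} for $j=i$ (or $Q_D=X_D$ if $i=D$).
  We obtain
  \[
    Q_0\le\theta X_i+4D8^{-D}N+\sum_{j<D}H_{j+1}/\eta_j,
  \]
  where $\theta:=1-2\eta_{i-1}\in[0,1]$ if $i>0$ and $\theta:=1$ if $i=0$.
  Either $X_i\le0$ or $i=D$, and in both cases $\theta X_i\le8^{-D}N$.
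\end{proof}

\end{document}
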